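# Last-Iterate Convergence in Collaborative Kernel Bandits with Personalized Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative kernel bandits with personalized rewards, each client relies on queries that are costly to the other clients. We ask whether this cost can fade, so that the instantaneous regret of every client tends to zero along the sample path, and how fast it can do so. For a class of analytic kernels that includes the squared exponential and rational quadratic kernels, we characterize all attainable rates up to a constant factor. For the squared exponential kernel, the critical rate is $\exp\big(-(1+o(1))\sqrt{\tfrac18\log t\,\log\log t}\big)$ in every dimension. For Matérn kernels, convergence is impossible. We also determine the price of convergence in cumulative regret: the exponent $2/3$ survives for entire kernels and rises to $1$ otherwise.

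## 1 Introduction

### 1.1 Altruism in Personalized Kernel Bandits

Salgia, Vakili and Zhao (2022) introduced a model in which each of $K$ clients observes its own function from a reproducing kernel Hilbert space (RKHS). Each client wants to maximize a mixture of that function and the average over all clients. They point out that sharing data is not enough. A client that settles near its own optimum stops sampling the places that matter to the others. Their policy, CEPE, therefore sends every client back to explore the whole domain infinitely often.

Sublinear cumulative regret makes these altruistic queries rare, but it does not make them mild. At arbitrarily late times, CEPE may ask a client to use a point as bad as any it tried at the start. This matters when a query is a treatment given to a patient or a model served to a user. A single learner can avoid such queries by eliminating bad regions, since nobody else needs its data.

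This suggests a question. *Can all clients converge to their own optima, and if so, how fast?*

There is a natural obstruction. As one client converges, its queries occupy a shrinking neighborhood. The other clients meanwhile need ever more accurate information about its function far from that neighborhood.

### 1.2 Main Contributions

We consider isotropic kernels with a nonincreasing spectral density on the domain $[0,1]^d$. Let $\Delta_t$ be the largest instantaneous regret of any client in round $t$.

Our main result is a criterion that decides, up to a constant factor, whether a prescribed sequence of bounds on $\Delta_t$ can be met (Theorems 3.3 and 5.2). It applies to analytic kernels with a regular spectral tail, and it identifies the critical rate
$$\rho_t=\min_{m\ge1}\max\{\lambda_m,\ t^{-1/(2m)}\}. \tag{1}$$
Here $\lambda_m$ is the uncertainty left about a function when its derivatives of order below $m$ are known at one point. A large constant multiple of $\rho_t$ is attainable, and a small one is not.

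We also determine which kernels permit convergence at all (Theorems 3.2 and 5.1) and what convergence costs in cumulative regret (Theorems 4.1 and 5.3). The table gives the consequences for the Matérn, rational quadratic (RQ) and squared exponential (SE) kernels. In it, $\ell$ is the length scale and $\gamma=\log\coth(\pi\sqrt d/(2\ell))$.

| Kernel | Critical rate | Cumulative regret of convergent policies |
|---|---|---|
| Matérn | Convergence is impossible | No such policy exists |
| RQ | $\log(1/\rho_t)\sim\sqrt{\tfrac{\gamma}{2}\log t}$ | $T^{1-o(1)}$ along a subsequence |
| SE | $\log(1/\rho_t)\sim\sqrt{\tfrac18\log t\log\log t}$ | $T^{2/3+\xi_T/\log\log T}$ is attainable if and only if $\xi_T\to\infty$ |

All upper bounds come from different tunings of one policy, Local Exploration with Global Extrapolation (LEGE). Each client samples only in a shrinking cube around its own estimated optimum. Thus, for the SE kernel, the optimal regret exponent can be reached without sending any client to the optimum of another.

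### 1.3 Related Work

The closest work is Salgia et al. (2022), whose upper and lower bounds concern cumulative regret. Finite-armed versions of the model were studied by Shi et al. (2021), Réda et al. (2022), and Shidani and Vakili (2023), for regret and best-arm identification. To our knowledge, last-iterate convergence has not been studied in these models.

Our performance measure follows the uniform-PAC guarantee of Dann et al. (2017) and the uniform last-iterate guarantee of Liu et al. (2024). The latter obtain the rate $\tilde O(t^{-1/2})$ for a single learner in finite and linear bandits. We show that polynomial guarantees of either kind are impossible here. Dann et al. also found a conflict between making finitely many mistakes and having sublinear expected regret, and our Theorem 5.3 is in that spirit. Fiegel et al. (2026) show that requiring last-iterate convergence slows learning in zero-sum games with bandit feedback. The tension there is similar to ours, although their rates remain polynomial.

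The analytic tools are classical. The logarithmic-integral criterion for unique continuation is due to Levinson (1940), and we use the multivariate version of Bhowmik and Ray (2018). The construction by infinite convolution goes back at least to Ingham (1934). Demanet and Townsend (2016) balance truncation error against noise amplification when extrapolating from a fixed interval. In our problem, the sampling region must shrink as the accuracy improves. The effect of analyticity on noiseless Bayesian optimization is discussed by Vazquez and Bect (2010) and Yarotsky (2013).

## 2 Problem Formulation and Preliminaries

### 2.1 Problem Formulation

There are $K\ge2$ clients and a server. In round $t$, client $i$ queries $x_{i,t}\in\mathcal X=[0,1]^d$ and observes $h_i(x_{i,t})$ plus noise.

**Assumption 2.1.** The kernel is $k(x,y)=\int e^{\mathrm i\omega\cdot(x-y)}\mu(d\omega)$, where $\mu(d\omega)=S(|\omega|)\,d\omega$ is a probability measure on $\mathbb R^d$ and $S$ is nonincreasing.

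This holds for the Matérn kernels, the SE kernel $e^{-|x-y|^2/(2\ell^2)}$, and the RQ kernels $(1+|x-y|^2/\ell^2)^{-\sigma}$ with $\sigma>0$. Let $H$ be the RKHS on $\mathbb R^d$, with norm $\|\cdot\|$. Its unit ball restricts to the unit ball of the RKHS on $\mathcal X$.

**Assumption 2.2.** An instance $h=(h_1,\dots,h_K)$ satisfies $\|h_i\|\le1$ for all $i$. The noise terms are independent, centered and $1$-sub-Gaussian. In the lower bounds they are standard Gaussian.

#### 2.1.1 Personalized Rewards and Communication

For known $\alpha_i\in(0,1)$, client $i$ seeks to maximize
$$f_i=\alpha_ih_i+w_i\sum_{j=1}^Kh_j,\qquad w_i=\frac{1-\alpha_i}{K}.$$
In particular, $\|f_i\|\le1$. Policies run indefinitely, may be randomized, and may communicate without restriction.

#### 2.1.2 The learning objective

The *gap* of a point $x$ for client $i$ is $\max_{\mathcal X}f_i-f_i(x)$. Let $\Delta_{i,t}$ be the gap of $x_{i,t}$, and put
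$$\Delta_t=\max_i\Delta_{i,t},\qquad \mathcal R(T)=\sup_h\mathbb E_h\sum_{i=1}^K\sum_{t=1}^T\Delta_{i,t}.$$
A policy is *convergent* if $\Delta_t\to0$ almost surely on every instance. A positive sequence $(\tau_t)$ is *attainable* if some policy satisfies
$$\lim_{t_0\to\infty}\ \inf_h\ \mathbb P_h(\Delta_t\le\tau_t\text{ for all }t\ge t_0)=1.$$
A *schedule* is a nonincreasing sequence in $(0,1]$ that tends to zero.

Both requirements concern sample paths. A policy that explores at rare random times can have $\mathbb E\Delta_t\to0$ while making costly queries forever.

### 2.2 Preliminaries on Extrapolation

The elements of $H$ are the real functions $f(x)=\int e^{\mathrm i\omega\cdot x}F(\omega)\mu(d\omega)$, with $\|f\|=\|F\|_{L^2(\mu)}$. Let $Q=[-1,1]^d$. The unit ball of $H$ is uniformly bounded and equicontinuous. Hence every sequence in it has a subsequence that converges weakly in $H$ and uniformly on $Q$.

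Define
$$\mathcal L=\int_1^\infty\frac{\log^+(1/S(u))}{u^2}\,du .$$
We call $k$ *regular* if, for some $a>0$, the function $e^{au}S(u)$ is nonincreasing for large $u$. We call $k$ *entire* if $u^{-1}\log S(u)\to-\infty$. Either property implies $\mathcal L=\infty$.

The SE kernel is regular and entire. For the RQ kernel, $S(u)$ is proportional to $u^{\sigma-d/2}\mathsf K_{\sigma-d/2}(\ell u)$, where $\mathsf K$ is the modified Bessel function. Thus $S'/S\to-\ell$, and the kernel is regular but not entire. Matérn densities decay polynomially, so $\mathcal L<\infty$.

For a regular or entire kernel and $m\ge1$, set
$$\lambda_m=\sup\Big\{\max_Q|f|:\ \|f\|\le1,\ \partial^\beta f(0)=0\text{ for }|\beta|<m\Big\},$$
$$\bar\lambda_m=\frac{d^{m/2}}{m!}\Big(\int|\omega|^{2m}d\mu\Big)^{1/2}.$$
Write $a_\beta(f)=\partial^\beta f(0)/\beta!$. Taylor's formula for $e^{\mathrm i\omega\cdot x}$ and the Cauchy–Schwarz inequality give
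$$\Big|f(x)-\sum_{|\beta|<m}a_\beta(f)x^\beta\Big|\le\bar\lambda_m|x|_\infty^m\|f\|. \tag{2}$$

**Lemma 2.3.** *If $k$ is regular, then $\lambda_m\to0$, and there is $A\ge1$ such that, for all $m$,*
$$\lambda_m\ge(Am)^{-m},\qquad\max\{\bar\lambda_m,\bar\lambda_{2m}\}\le A^m\lambda_m.$$

For an integer $q\ge1$ and $0<r\le1$, let $Z_{q,r}=\{0,r/q,\dots,(q-1)r/q\}^d$. The error of extrapolation from this grid is
$$\mathcal E(q,r,\eta)=\sup\Big\{\max_Q|f|:\ \|f\|\le1,\ q^{-d}\sum_{z\in Z_{q,r}}f(z)^2\le\eta^2\Big\}.$$

**Lemma 2.4.** *The following hold for some $A\ge1$ that depends only on $k$ and $d$.*

*(a) If $\mathcal L=\infty$, then $\mathcal E(q,r,q^{-d})\to0$ as $q\to\infty$, for each fixed $r$.*

*(b) If $k$ is entire, then $\mathcal E(m,r,\eta)\le A^m(\bar\lambda_m+\eta r^{-m})$.*

*(c) If $k$ is regular and $r\le1/A$, then $\mathcal E(2m,r,\eta)\le2\lambda_m+A^m\eta r^{1-m}$.*

In part (c), the absence of an exponential factor in front of $\lambda_m$ and the exact power of $r$ are what give rates that are sharp up to a constant. Both lemmas are proved in Appendix A.

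## 3 The LEGE Policy

### 3.1 Algorithm Description

LEGE runs in epochs whose parameters are fixed in advance. These are a grid size $q$, a radius $r$, a precision $\eta$, a failure probability $\delta$, and an exploitation length $N$. Client $i$ keeps a *center* $\hat x_i\in\mathcal X$, initially arbitrary. Communication takes place once per epoch.

> **Algorithm 1: One epoch of LEGE at client $i$**
>
> 1. Form the grid $Z_i=(1-r)\hat x_i+Z_{q,r}$.
> 2. Query each $z\in Z_i$ exactly $\lceil2\eta^{-2}\log(2Kq^d/\delta)\rceil$ times. Let $\bar y_z$ be the average observation.
> 3. Compute $\hat h_i=\arg\min_{f\in H}\big\{q^{-d}\sum_{z\in Z_i}(\bar y_z-f(z))^2+\eta^2\|f\|^2\big\}$ and share it through the server.
> 4. Replace $\hat x_i$ by a maximizer of $\alpha_i\hat h_i+w_i\sum_j\hat h_j$ over $\mathcal X$.
> 5. Query the new center $N$ times.

The estimate in step 3 is a Gaussian process posterior mean. The grid lies in $\mathcal X$, within $\ell_\infty$ distance $r$ of the old center. The gap of a grid point therefore exceeds that of the old center by at most
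$$\varpi(r):=\sup_{|x-y|_\infty\le r}\sqrt{2-2k(x,y)}.$$
This tends to zero with $r$, and it is at most $\bar\lambda_1r$ for regular kernels. In this section we take $N=0$.

### 3.2 Performance Analysis

**Lemma 3.1.** *With probability at least $1-\delta$, all centers produced by an epoch have gap at most $6\mathcal E(q,r,\eta)$, whatever the previous centers were.*

*Proof.* With this probability, every average in step 2 is within $\eta$ of its mean. The objective in step 3 is then at most $2\eta^2$ at $h_i$, and hence also at $\hat h_i$. It follows that $\|\hat h_i-h_i\|\le3$ and that the root mean square of $\hat h_i-h_i$ on $Z_i$ is at most $3\eta$.

The norm is translation invariant, and $\mathcal X-(1-r)\hat x_i\subset Q$. So $|\hat h_i-h_i|\le3\mathcal E$ on $\mathcal X$. The same bound holds for the convex combinations in step 4, and maximization loses a factor of two. ∎

**Theorem 3.2.** *If $\mathcal L=\infty$, then LEGE is convergent for a suitable choice of parameters.*

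*Proof.* In epoch $n$, take $r=\delta=2^{-n}$. By Lemma 2.4(a), we can choose $q$ and $\eta$ with $\mathcal E\le2^{-n}$. By Lemma 3.1 and Borel–Cantelli, the gaps of the centers tend to zero almost surely. So do the gaps of the grid points, since $\varpi(2^{-n})\to0$. ∎

We now turn to rates. For a regular kernel and a schedule $\tau$, define
$$m(\varepsilon)=\min\{m:\lambda_m\le\varepsilon\},\qquad I_\tau(\varepsilon)=\varepsilon^2\max_{t:\,\tau_t\ge\varepsilon}t\,\tau_t^{\,2m(\varepsilon)-2}.$$
To interpret this, note that accuracy $\varepsilon$ requires the Taylor coefficients up to degree $m(\varepsilon)-1$. The quantity $I_\tau(\varepsilon)$ measures the information that the schedule permits about a coefficient of that degree and of size $\varepsilon$.

**Theorem 3.3.** *Let $k$ be regular. There is a constant $C$, depending only on $k$ and $d$, such that LEGE attains $C\tau$ for every schedule $\tau$ with*
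$$\liminf_{\varepsilon\to0}I_\tau(\varepsilon)>0.$$
*In particular, $C\rho$ is attainable.*

*Proof sketch.* For each dyadic accuracy, the maximizer in the definition of $I_\tau$ supplies a radius and a deadline. Enlarging the radius by a constant factor shortens the epoch by a factor exponential in $m(\varepsilon)$. This saving lets all epochs meet their deadlines. The full proof is in Appendix A.

**Proposition 3.4.** *For the SE kernel, $\log(1/\rho_t)\sim\sqrt{\frac18\log t\log\log t}$. For the RQ kernel, $\log(1/\rho_t)\sim\sqrt{\frac\gamma2\log t}$, where $\gamma=\log\coth(\pi\sqrt d/(2\ell))$.*

## 4 Reducing Cumulative Regret via Slowly Shrinking Grids

Summing the rate $\rho_t$ gives only a regret bound of $T^{1-o(1)}$. For entire kernels, LEGE does much better if the radius shrinks slowly and the exploitation step is long.

**Theorem 4.1.** *If $k$ is entire, LEGE can be tuned to be convergent with $\mathcal R(T)\le T^{2/3+o(1)}$. For the SE kernel and any positive sequence $\xi_T\to\infty$, it can be tuned to be convergent with*
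$$\mathcal R(T)\le T^{2/3+\xi_T/\log\log T}\quad\text{for all large }T.$$

*Proof sketch.* For an entire kernel, accuracy $\varepsilon$ needs a polynomial of degree only $o(\log(1/\varepsilon))$. Extrapolation from a cube that shrinks slowly enough then takes $\varepsilon^{-2-o(1)}$ samples. We follow it by $\varepsilon^{-3}$ rounds of exploitation. The full proof is in Appendix B.

## 5 Lower Bounds

The following results apply to all policies and are proved in Appendix C. The first contains the converse of Theorem 3.2.

**Theorem 5.1.** *Fix any policy.*

*(a) If $\mathcal L<\infty$, there is an instance on which $\mathbb P_h(\Delta_t\to0)=0$.*

*(b) For every kernel satisfying Assumption 2.1 and every integer $m\ge2$, there is an instance on which $\sum_t\Delta_t^m=\infty$ almost surely.*

Part (b) rules out any fixed polynomial rate, even with constants that depend on the instance and the sample path. It also rules out a polynomial bound in $1/\varepsilon$ on the number of rounds with $\Delta_t>\varepsilon$. The next theorem matches Theorem 3.3.

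**Theorem 5.2.** *Let $k$ be regular. There is $c>0$, depending only on $k,d,K$ and the $\alpha_i$, with the following property. If a schedule satisfies $\liminf_{\varepsilon\to0}I_\tau(\varepsilon)=0$, then for every policy and every $t_0$,*
$$\inf_h\mathbb P_h(\Delta_t\le c\tau_t\text{ for all }t\ge t_0)\le\tfrac12 .$$
*In particular, $c\rho/2$ is not attainable.*

*Remark.* A policy can beat $\rho_t$ at selected times by exploring in advance. Consider the SE kernel and a rapidly decreasing sequence $r_j$. Set $T_j=\lceil r_{j+1}^{-2}r_j^{-2m(r_{j+1})}\rceil$ and $\tau_t=r_j$ for $T_{j-1}<t\le T_j$. Then $I_\tau\ge1$, while $\tau_{T_j+1}=T_j^{-1/2+o(1)}$. This is why we characterize whole schedules.

The last result matches Theorem 4.1.

**Theorem 5.3.** *Suppose a policy satisfies $\mathbb P_h(\Delta_t\to0)>0$ on every instance. Then $\mathcal R(T)=\Omega(T^{2/3})$, and the following hold.*

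*(a) If $k$ is not entire, then $\limsup_{T\to\infty}\log\mathcal R(T)/\log T=1$.*

*(b) For the SE kernel, $\mathcal R(T)=T^{2/3+\xi_T/\log\log T}$ for some sequence $\xi_T\to\infty$.*

## 6 Conclusion

Whether altruism can fade depends on the spectral tail of the kernel. For Matérn kernels it cannot. For the RQ kernel it can, at the price of nearly linear regret. For the SE kernel it can fade without changing the regret exponent, but never at a polynomial rate.

The results are asymptotic and worst-case. The lower bound in Theorem 5.2 places a maximizer at a vertex of the cube, so the constants in the exponents may differ on domains without boundary. Sharp rates for kernels that have $\mathcal L=\infty$ but are not regular remain open.

## Appendix A. Proof of Theorem 3.3

We first prove the theorem from Lemmas 2.3 and 2.4. The proofs of those lemmas and of Proposition 3.4 follow.

**Parameters.** Fix $A$ large enough for both lemmas. Suppose that $I_\tau(\varepsilon)\ge c_1>0$ for small $\varepsilon$. For large $n$, let $m_n=m(2^{-n})$, let $t_n$ attain the maximum in $I_\tau(2^{-n})$, and put $r_n=\tau_{t_n}$. Then
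$$r_n\ge2^{-n},\qquad t_n\ge c_14^nr_n^{-2(m_n-1)}. \tag{3}$$
In particular, $t_n\to\infty$ and $r_n\to0$. Define the epoch with index $n$ by
$$q=2m_n,\qquad r=2Ar_n,\qquad\eta=2^{-n}(2r_n)^{m_n-1}/A,\qquad\delta=2^{-n}.$$
For large $n$, Lemma 2.4(c) gives $\mathcal E\le3\cdot2^{-n}$. By (3), the length $L_n$ of this epoch satisfies
$$L_n/t_n=O\big(n\,m_n^{d+1}4^{-m_n}\big).$$
Lemma 2.3 gives $(Am_n)^{-m_n}\le2^{-n}$, so $m_n\ge\sqrt n$ for large $n$. We can therefore fix $n_0$ such that all of the above holds for $n\ge n_0$ and $\sum_{n\ge n_0}L_n/t_n\le1$.

**Order of the epochs.** Call $n\ge n_0$ *selected* if $t_n<t_j$ for all $j>n$. For every $l\ge n_0$ there is a selected $n\ge l$ with $t_n\le t_l$, namely the last minimizer of $(t_j)_{j\ge l}$.

Run the selected epochs in increasing order. Their deadlines $t_n$ increase, so epoch $n$ ends no later than round $t_n\sum_{j\ge n_0}L_j/t_j\le t_n$.

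**Instantaneous regret.** Consider a large round $t$, belonging to epoch $n$. Since $t\le t_n$, we have $r_n\le\tau_t$.

Choose $l$ with $\tau_t<2^{-l}\le2\tau_t$. By (3), $\tau_{t_l}>\tau_t$, so $t_l<t$. Hence a selected epoch of index at least $l$ ended before round $t$. The current centers therefore come from an epoch of index at least $l$. If the event of Lemma 3.1 held in that epoch, then
$$\Delta_t\le18\cdot2^{-l}+2A\bar\lambda_1r_n\le(36+2A\bar\lambda_1)\tau_t .$$
The failure probabilities of all epochs of index at least $l$ sum to at most $2^{1-l}\le4\tau_t$. Thus, for large $t_0$, the displayed bound holds for all $t\ge t_0$ with probability at least $1-4\tau_{t_0}$, on every instance.

**The rate $\rho$.** By Lemma 2.3, $\rho$ is a schedule. Let $m=m(\varepsilon)$ and $t=\lfloor\varepsilon^{-2m}\rfloor$. For $j<m$ we have $\lambda_j>\varepsilon$, and for $j\ge m$ we have $t^{-1/(2j)}\ge\varepsilon$. So $\rho_t\ge\varepsilon$ by (1), and $I_\rho(\varepsilon)\ge t\varepsilon^{2m}\ge1/2$. ∎

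### A.1 Preliminaries on constructing functions in the RKHS

This subsection uses only Assumption 2.1. A real function $f\in L^2$ belongs to $H$ whenever $(2\pi)^{-2d}\int|\hat f|^2/S$ is finite, and this integral is then $\|f\|^2$.

Fix $b\in(0,1]$ with $S(b)>0$. Let $\chi$ be the characteristic function of a smooth, even probability density with very small support. We can arrange that $1/2\le\chi\le1$ on $Q$ and that the spectrum of $\chi$ lies in the ball of radius $b/2$. The product of $\chi$ with any real polynomial then belongs to $H$.

Write $x^{(j)}$ for the coordinates of $x$. For $0<s\le1$, put
$$\varphi_{m,s}(x)=\Big(\frac{\sin(sx^{(1)})}{\sin s}\Big)^m\chi(x).$$
Its derivatives of order below $m$ vanish at $0$, and its spectrum lies in the ball of radius $ms+b/2$. Plancherel's theorem and $\sin s\ge s/2$ give
$$\|\varphi_{m,s}\|\le\frac{C(2/s)^m}{\sqrt{S(ms+b/2)}}, \tag{4}$$
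with $C$ independent of $m$ and $s$. Moreover,
$$\varphi_{m,s}(1,0,\dots,0)\ge\tfrac12,\qquad|\varphi_{m,s}(x)|\le\min\{1,2|x|_\infty\}^m\quad\text{on }\mathcal X. \tag{5}$$

In the rest of this appendix, $A$ denotes a constant that depends only on $k$ and $d$ and may grow from line to line.

### A.2 Proof of Lemma 2.3

By regularity, there is $a>0$ with $\int e^{a|\omega|}d\mu<\infty$. For any such $a$, and for $x\in Q$ and $\|f\|\le1$, the function $\zeta\mapsto f(\zeta x)$ is holomorphic on the strip $|\operatorname{Im}\zeta|<a/(2\sqrt d)$. It is bounded there by $C_a=(\int e^{a|\omega|}d\mu)^{1/2}$. The map $\zeta\mapsto\tanh(\pi\sqrt d\,\zeta/(2a))$ takes this strip conformally onto the unit disc. The Schwarz lemma for a zero of order $m$ gives
$$\lambda_m\le C_a\tanh^m\big(\pi\sqrt d/(2a)\big). \tag{6}$$
Thus $\lambda_m\to0$. By (5), $\lambda_m\ge1/(2\|\varphi_{m,s}\|)$. Taking $s=b/(2m)$ in (4) yields $\lambda_m\ge(Am)^{-m}$.

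Regularity also gives $L\ge1$ such that $S(u)u^p$ is nonincreasing on $[Lm,\infty)$ for all $m\ge1$ and $p\le4m+d+1$. Put
$$G_m=\sup_{b\le u\le Lm}S(u)u^{2m}.$$
For $j\in\{m,2m\}$, we split $\int|\omega|^{2j}d\mu$ into three ranges. Let $c_d$ be the area of the unit sphere.

- The range $|\omega|<b$ contributes at most $b^{2m}\le G_m/S(b)$.
- The range $b\le|\omega|\le Lm$ contributes at most $c_dG_m(Lm)^{2(j-m)+d}$.
- The range $|\omega|>Lm$ obeys the same bound, because $S(u)u^{2j+d+1}$ is nonincreasing there.

Choose $R\in[b,Lm]$ with $S(R)R^{2m}\ge G_m/2$. Since $j!\ge(m/e)^j$, we obtain
$$\max\{\bar\lambda_m,\bar\lambda_{2m}\}\le A^m\sqrt{S(R)}\,(R/m)^m. \tag{7}$$
Finally, take $s=R/(2Lm)$ in (4). Then $ms+b/2\le R$, so $\lambda_m\ge A^{-m}\sqrt{S(R)}(R/m)^m$. Together with (7), this proves the lemma. ∎

### A.3 Proof of Lemma 2.4

**Part (a).** We use Levinson's theorem in the following form, which is the dual statement of Lemma 2.2 in Bhowmik and Ray (2018).

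> Let $V:[0,\infty)\to[0,\infty)$ be nondecreasing with $\int_1^\infty V(u)u^{-2}du=\infty$. If $\int_{\mathbb R^d}|G(\omega)|e^{V(|\omega|)}d\omega<\infty$ and the Fourier transform of $G$ vanishes on a nonempty open set, then $G=0$.

We claim that any $f\in H$ vanishing on a nonempty open set is zero. If $S$ has bounded support, then $f$ is entire and the claim is clear. Otherwise, take $V=\frac12\log^+(1/S)$, and let $\phi$ be a smooth mollifier with small support. Then $f*\phi$ vanishes on an open set and equals $\int e^{\mathrm i\omega\cdot x}G\,d\omega$, where $G=FS\hat\phi$.

Since $Se^V\le S+\sqrt S$, the Cauchy–Schwarz inequality gives $\int|G|e^V<\infty$. Hence $f*\phi=0$. Shrinking the support of $\phi$ proves the claim.

If (a) failed, there would be functions $f_q$ in the unit ball, with $q\to\infty$, such that $|f_q|\le q^{-d/2}$ on $Z_{q,r}$ and $\max_Q|f_q|$ stays away from zero. A subsequential limit would be a nonzero element of $H$ vanishing on $[0,r]^d$. This contradicts the claim.

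**Part (b).** Consider the $j$th Lagrange polynomial for the nodes $0,1/q,\dots,(q-1)/q$. The absolute values of its coefficients sum to at most $(2q)^{q-1}/(j!(q-1-j)!)$. The sum of these bounds over $j$ is at most $(4e)^q$.

Let $f$ be feasible in the definition of $\mathcal E(q,r,\eta)$. By (2), the polynomial $u\mapsto\sum_{|\beta|<q}a_\beta(f)(ru)^\beta$ is bounded by $q^{d/2}\eta+\bar\lambda_qr^q$ on $Z_{q,1}$. Interpolation in each coordinate gives
$$|a_\beta(f)|\,r^{|\beta|}\le A^q(\eta+\bar\lambda_qr^q)\qquad(|\beta|<q). \tag{8}$$
This bound holds for both regular and entire kernels. Taking $q=m$ and substituting into (2) proves (b).

**Part (c).** Fix $x\in Q$ and let $e_x(\omega)=e^{\mathrm i\omega\cdot x}$. Write its orthogonal projection in $L^2(\mu)$ onto the polynomials of degree below $m$ as
$$P_x(\omega)=\sum_{|\beta|<m}c_\beta(\mathrm i\omega)^\beta/\beta!.$$
The function $F=\overline{e_x-P_x}$ satisfies $F(-\omega)=\overline{F(\omega)}$, so it represents a real element of $H$. The derivatives of order below $m$ of this element vanish at $0$, and its value at $x$ is $\|F\|_{L^2(\mu)}^2$. Hence $\|e_x-P_x\|_{L^2(\mu)}\le\lambda_m$. For every $f$ with $\|f\|\le1$, it follows that
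$$|f(x)|\le\lambda_m+\sum_{|\beta|<m}|c_\beta|\,|a_\beta(f)|. \tag{9}$$

We next show that $|c_\beta|\le A^m$. Let $T_x=\sum_{|\beta|<m}x^\beta(\mathrm i\omega)^\beta/\beta!$. The polynomial $D=P_x-T_x$ is the projection of $e_x-T_x$, so $\|D\|_{L^2(\mu)}\le\bar\lambda_m$. With $R$ as in (7), monotonicity of $S$ gives
$$\Big(\int_{|u|\le1}|D(Ru)|^2du\Big)^{1/2}\le\frac{\bar\lambda_m}{\sqrt{R^dS(R)}}\le A^m(R/m)^m.$$
The coefficients of a polynomial of degree below $m$ are at most $A^m$ times its $L^2$ norm on the unit ball. This follows by expanding it in tensor Legendre polynomials on an inscribed cube, since those polynomials have coefficients at most exponential in their degree. Using $\beta!\le m^{|\beta|}$ and $R\le Lm$, we get
$$|c_\beta-x^\beta|\le A^m(R/m)^{m-|\beta|}\le(AL)^m.$$

Now apply (8) with $q=2m$ in (9), and use $\bar\lambda_{2m}\le A^m\lambda_m$. This gives
$$|f(x)|\le\lambda_m+A^m\eta r^{1-m}+(Ar)^m\lambda_m,$$
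which proves (c). ∎

### A.4 Proof of Proposition 3.4

By (1),
$$\log(1/\rho_t)=\max_m\min\Big\{\log(1/\lambda_m),\ \frac{\log t}{2m}\Big\}.$$
The first term is nondecreasing in $m$ and the second is decreasing.

For the SE kernel, Gaussian moments give $\bar\lambda_m=m^{-m/2}e^{O(m)}$. By (2) and Lemma 2.3, $\lambda_m$ satisfies the same estimate. The two terms cross at $m\sim\sqrt{2\log t/\log\log t}$, which gives the claim.

For the RQ kernel, $S(u)=e^{-(\ell+o(1))u}$, so (6) holds for every $a<\ell$. For $a>\ell$, consider
$$\psi(x)=\tanh^m\Big(\frac{\pi(x^{(1)}+\dots+x^{(d)})}{2a\sqrt d}\Big)e^{-x\cdot x}.$$
On the tube $|\operatorname{Im}x|\le a/2$, the hyperbolic tangent is holomorphic and bounded by one. Shifting the contour gives $|\hat\psi(\omega)|\le Ce^{-a|\omega|/2}$ uniformly in $m$. So $\|\psi\|$ is bounded uniformly in $m$.

Evaluation at $(1,\dots,1)$ yields $\lambda_m\ge c_a\tanh^m(\pi\sqrt d/(2a))$. Letting $a\to\ell$ from both sides shows that $\log(1/\lambda_m)\sim\gamma m$. The two terms now cross at $m\sim\sqrt{\log t/(2\gamma)}$, which gives the claim. ∎

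## Appendix B. Proof of Theorem 4.1

For an entire kernel and any $a>0$,
$$\int|\omega|^{2m}d\mu\le(2m)!\,a^{-2m}\int e^{a|\omega|}d\mu<\infty.$$
Hence $\bar\lambda_m^{1/m}\to0$. With $A$ from Lemma 2.4(b), let $m_n$ be the least $m$ such that $A^m\bar\lambda_m\le2^{-n}$. This sequence is nondecreasing and is $o(n)$. For the SE kernel it is $O(n/\log n)$.

Let $r_n\in(0,1]$ be nonincreasing with $r_n\to0$. In epoch $n$, use
$$q=m_n,\quad r=r_n,\quad\eta=2^{-n}(r_n/A)^{m_n},\quad\delta=2^{-n},\quad N=8^n.$$
Then $\mathcal E\le2^{1-n}$, and convergence follows as in Theorem 3.2.

By Lemma 3.1, the expected exploitation regret in epoch $n$ is $O(4^n)$. The exploration lasts $O\big(n4^n(2A/r_n)^{2m_n}\big)$ rounds. No epoch after $n=1+\lfloor\log_8T\rfloor$ starts by round $T$. For this $n$, therefore,
$$\mathcal R(T)=O\big(T^{2/3}\,n\,(2A/r_n)^{2m_n}\big).$$

For the first claim, choose $\log(1/r_n)=\inf_{l\ge n}\sqrt{l/m_l}$. Then $m_n\log(2A/r_n)=o(n)$.

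For the second claim, choose $\log(1/r_n)=\inf_{T\ge8^{n-1}}\sqrt{\xi_T}$. The factor multiplying $T^{2/3}$ is then $T^{O(\sqrt{\xi_T})/\log\log T}$, which is at most $T^{\xi_T/\log\log T}$ for large $T$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Preliminaries on constructing instances

Set $h_j=0$ for $j>2$. The linear map $(h_1,h_2)\mapsto(f_1,f_2)$ has determinant $\alpha_1\alpha_2+\alpha_1w_2+\alpha_2w_1>0$. So any pair of functions in $H$, multiplied by a small positive constant, arises as $(f_1,f_2)$ in an instance with all $\|h_j\|\le1/2$.

Write $h+\psi$ for the instance obtained by adding $\psi$ to $h_2$. This adds $w_1\psi$ to $f_1$ and $(\alpha_2+w_2)\psi$ to $f_2$, where $\alpha_2+w_2\le1$.

Let $h^0$ be the instance obtained from the pair $\big(0,\,-(x^{(1)}+\dots+x^{(d)})\chi\big)$. For some $c_0>0$, it satisfies
$$f_1\equiv0,\qquad f_2(0)=0,\qquad f_2(x)\le-2c_0|x|_\infty\quad\text{on }\mathcal X. \tag{10}$$

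We use a standard change of measure, proved at the end of this appendix.

**Lemma C.1.** *Let $T\le\infty$, and let $E$ be an event determined by the first $T$ rounds. If $\sum_{t\le T}\psi(x_{2,t})^2\le v$ on $E$, then*
$$|\mathbb P_{h+\psi}(E)-\mathbb P_h(E)|\le\sqrt{(e^v-1)\,\mathbb P_h(E)}.$$

### C.2 Proof of Theorem 5.1

Let $z$ be an interior point of $\mathcal X$. Let $\psi\in H$ be smooth and nonconstant on $\mathcal X$, with $|\psi(x)|\le C|x-z|^2$ there. Choose an interior point $y$ with $\nabla\psi(y)\ne0$. As in Section C.1, take an instance $h$ with
$$f_1=-c|x-y|^2\chi,\qquad f_2=-c|x-z|^2\chi.$$
For all sufficiently small $|\theta|$, the instances $h+\theta\psi$ have two properties.

1. The gap of $x$ for client 2 is at least $c|x-z|^2/4$.
2. The sets of maximizers for client 1 are disjoint for distinct $\theta$.

The first follows from the bound on $\psi$. For the second, note that all maximizers lie in a small interior ball around $y$ on which $\nabla\psi\neq0$. Each of them satisfies $\nabla f_1+\theta w_1\nabla\psi=0$, and this equation determines $\theta$.

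Let $E_\theta$ be the event that $\sum_t\psi(x_{2,t})^2<\infty$ and that the gaps of client 1, evaluated in $h+\theta\psi$, tend to zero. By property 2 and compactness of $\mathcal X$, these events are pairwise disjoint. Thus $\mathbb P_h(E_\theta)=0$ for all but countably many $\theta$.

For such a $\theta$, apply Lemma C.1 to the part of $E_\theta$ on which the sum is at most $v$, and let $v\to\infty$. We obtain
$$\mathbb P_{h+\theta\psi}(E_\theta)=0. \tag{11}$$

**Part (b).** Take $\psi=(x^{(1)}-z^{(1)})^m\chi$. By property 1, $\psi(x_{2,t})^2=O(\Delta_t^m)$ in the instance $h+\theta\psi$. So $\sum_t\Delta_t^m<\infty$ implies $E_\theta$, and (11) applies.

**Part (a).** It suffices to find a smooth nonzero $\psi\in H$ supported in a small interior cube. We then take $z$ outside that cube. If $\Delta_t\to0$, property 1 gives $x_{2,t}\to z$, so $\psi(x_{2,t})=0$ eventually. Hence convergence implies $E_\theta$, and (11) applies.

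Let $V=\log^+(1/S)$ and $j_n=\lceil V(2^{n+1})\rceil+n^2$. Since $\mathcal L<\infty$ and $V$ is monotone, $\sum_nj_n2^{-n}<\infty$. For each $n\ge n_0$, take $j_n$ independent random vectors, uniform on the centered cube of half-side $e\sqrt d\,2^{-n}$. The sum of all these vectors has arbitrarily small support when $n_0$ is large.

If $2^n\le|\omega|<2^{n+1}$ with $n\ge n_0$, some coordinate of $\omega$ has modulus at least $2^n/\sqrt d$. The characteristic function of the sum is then bounded in modulus by
$$e^{-j_n}\le e^{-n^2}\min\{1,S(|\omega|)\}.$$
Therefore the sum has a smooth density that belongs to $H$. A translate of this density is the required $\psi$. ∎

### C.3 Proof of Theorem 5.2

Take $A$ from Lemma 2.3 and set $c=\min\{w_1/4,\ c_0/(2A)\}$. Let $\varepsilon\to0$ along a sequence on which $I_\tau(\varepsilon)\le1$, and put $p=m(\varepsilon)-1$. Then $p\to\infty$ and $\lambda_{p+1}\le\varepsilon<\lambda_p$.

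**The two instances.** The supremum defining $\lambda_p$ is attained, by weak compactness. Reflect coordinates so that an extremal function reaches its largest modulus over $Q$ at a point of $\mathcal X$. Multiply it by $\varepsilon/\lambda_p$ to obtain $\psi$. By (2) and Lemma 2.3,
$$\|\psi\|\le1,\qquad\max_{\mathcal X}|\psi|=\varepsilon,\qquad|\psi(x)|\le\varepsilon\min\{1,A|x|_\infty\}^p\quad\text{on }\mathcal X. \tag{12}$$
Let $h^\pm=h^0\pm\psi/2$. We have $|\psi(x)|\le A\varepsilon|x|_\infty$. For small $\varepsilon$, it follows from (10) that the gap of $x$ for client 2 is at least $c_0|x|_\infty$ in both instances.

Let $T$ be the first round with $\tau_T<\varepsilon$. For small $\varepsilon$ we have $T>t_0$. Let $E^\pm$ be the event that $\Delta_t\le c\tau_t$ for $t_0\le t\le T$, with gaps evaluated in $h^\pm$.

**Client 1 must distinguish the instances.** At any point, its gaps in $h^+$ and $h^-$ sum to
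$$\tfrac{w_1}{2}\big(\max_{\mathcal X}\psi-\min_{\mathcal X}\psi\big)\ge\tfrac{w_1\varepsilon}{2}>2c\tau_T.$$
So $E^+$ and $E^-$ are disjoint.

**Client 2 supplies too little information.** Since $I_\tau(\varepsilon)\le1$, we have $\varepsilon^2\tau_t^{2p}\le1/t$ for all $t<T$. In particular, $T-1\le\varepsilon^{-2p-2}$. As $\varepsilon\ge\lambda_{p+1}$, Lemma 2.3 gives $\log T=O(p^2\log p)$.

On either event, $|x_{2,t}|_\infty\le\tau_t/(2A)$ for $t_0\le t<T$. By (12), $\psi(x_{2,t})^2\le4^{-p}/t$ in these rounds. Hence
$$\sum_{t\le T}\psi(x_{2,t})^2\le t_0\varepsilon^2+4^{-p}(1+\log T)=:v,$$
and $v\to0$. Lemma C.1 and disjointness now give
$$\mathbb P_{h^+}(E^+)+\mathbb P_{h^-}(E^-)\le1+\sqrt{e^v-1}\longrightarrow1.$$
This proves the first assertion.

**The rate $\rho$.** Let $m=m(\varepsilon)$. If $\rho_t/2\ge\varepsilon$, then $\rho_t>\lambda_m$, so (1) forces $\rho_t\le t^{-1/(2m)}$. Thus
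$$\varepsilon^2t(\rho_t/2)^{2m-2}\le t(\rho_t/2)^{2m}\le4^{-m}.$$
Therefore $I_{\rho/2}(\varepsilon)\to0$, and the first assertion applies to $\tau=\rho/2$. ∎

### C.4 Proof of Theorem 5.3

Let $4p=\mathbb P_{h^0}(\Delta_t\to0)>0$, and fix $r\in(0,1/2)$. By (10), there is $t_0$ such that, with probability at least $3p$, we have $|x_{2,t}|_\infty\le r$ for all $t\ge t_0$. By (10) and Markov's inequality, the event
$$G=\Big\{|x_{2,t}|_\infty\le r\text{ for }t_0\le t\le T,\quad\sum_{t\le T}2|x_{2,t}|_\infty\le\frac{\mathcal R(T)}{c_0p}\Big\}$$
has probability at least $2p$ under $h^0$.

Let $\psi=\varepsilon\varphi_{m,s}$, where $\varepsilon\|\varphi_{m,s}\|\le1/2$. On $G$, (5) gives
$$\sum_{t\le T}\psi(x_{2,t})^2\le\varepsilon^2t_0+\varepsilon^2(2r)^{2m-1}\frac{\mathcal R(T)}{c_0p}. \tag{13}$$
Along any path, the cumulative regrets of client 1 in $h^0+\psi$ and $h^0-\psi$ sum to at least $w_1\varepsilon T/2$. So, for one of the signs, that regret is at least $w_1\varepsilon T/4$ on an event $E\subset G$ with $\mathbb P_{h^0}(E)\ge p$.

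Put $v=\log(1+p/4)$ and assume $\varepsilon^2t_0\le v/2$. There are two cases. Either the second term in (13) exceeds $v/2$, or Lemma C.1 gives $E$ probability at least $p/2$ in the corresponding perturbed instance. In both cases,
$$\mathcal R(T)\ge c'\min\{\varepsilon T,\ \varepsilon^{-2}(2r)^{1-2m}\}, \tag{14}$$
where $c'>0$ does not depend on $T,m,s,\varepsilon$. Taking $m=1$, $s=b/2$ and $\varepsilon=T^{-1/3}$ gives $\mathcal R(T)=\Omega(T^{2/3})$.

**Part (a).** If $k$ is not entire, there are $a<\infty$ and $u_j\to\infty$ with $S(u_j)\ge e^{-au_j}$. Take $m=\lfloor u_j\rfloor-1$ and $s=1$. By (4), $2\|\varphi_{m,1}\|\le B^m$ for a constant $B>1$ independent of $j$ and $r$. Apply (14) with $\varepsilon=B^{-m}$ and $T=\lceil(2r)^{1-2m}\rceil$. We obtain
$$\limsup_{T\to\infty}\frac{\log\mathcal R(T)}{\log T}\ge1-\frac{\log B}{2\log(1/(2r))}.$$
Now let $r\to0$. The reverse inequality follows from $\mathcal R(T)\le2KT$.

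**Part (b).** Take $m=\lfloor\log T/(2\log\log T)\rfloor$ and $s=m^{-1/2}$. For the SE kernel, (4) gives
$$\|\varphi_{m,s}\|\le m^{m/2}e^{O(m)}\le T^{1/4+o(1)}.$$
Hence $\varepsilon=T^{-1/3}(2r)^{(1-2m)/3}=T^{-1/3+o(1)}$ is admissible in (14) for all large $T$. It yields
$$\mathcal R(T)\ge c'T^{2/3}(2r)^{(1-2m)/3}.$$
Therefore $\liminf_T\xi_T\ge\frac13\log(1/(2r))$. Since $r$ was arbitrary, $\xi_T\to\infty$. ∎

### C.5 Proof of Lemma C.1

Consider an auxiliary environment that agrees with $h$, except that it adds
$$d_t=\psi(x_{2,t})\,\mathbf 1\Big\{\sum_{s\le t}\psi(x_{2,s})^2\le v\Big\}$$
to the observation of client 2 in round $t$. Couple it with $h+\psi$ by using the same noise and the same internal randomness. The two runs agree until the running sum exceeds $v$, so they give $E$ the same probability.

The likelihood ratio of the auxiliary environment with respect to $h$ is
$$\Lambda_t=\exp\Big(\sum_{s\le t}d_s\zeta_s-\tfrac12\sum_{s\le t}d_s^2\Big),$$
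where $\zeta_s$ is the noise of client 2 under $h$. Since $\sum_sd_s^2\le v$, this martingale has mean one and second moment at most $e^v$. It therefore converges in $L^2$, and its limit is the likelihood ratio when $T=\infty$. In every case,
$$\mathbb P_{h+\psi}(E)-\mathbb P_h(E)=\mathbb E_h[(\Lambda_T-1)\mathbf 1_E].$$
The Cauchy–Schwarz inequality completes the proof. ∎
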